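# How many junctions does a nearly optimal path need in a piecewise constant flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle moves through a flow that is slower than the vehicle and constant on each cell of a polyhedral partition in $\mathbb R^d$. Junction methods represent its path by finitely many straight legs. We determine how many legs are needed to come within a factor $1+\varepsilon$ of the minimum travel time. For a fixed partition, the worst case over flows and endpoints has order $\varepsilon^{-1/2}$ when $d=3$. For every $d\ge4$ it has order $\varepsilon^{-(d-3)/2}$, up to one factor $\log(1/\varepsilon)$. The upper bounds hold for all partitions, and the lower bounds are attained on explicit partitions by arbitrarily weak flows. The same bounds hold for energy optimal planning.

**Keywords:** optimal path planning, piecewise constant flow, junctions, chattering.

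## 1 Introduction

Ocean currents are often modeled by dividing the domain into convex cells with one flow vector in each. Inside a cell the best motion is straight, so a path is described by its cells and by the junctions between its straight legs. Zhai et al. (2019) build a planner on this description. It searches over cell sequences and optimizes the junction positions for each. The search omits sequences that repeat a cell boundary, so the partition alone bounds the number of junctions, and the authors suggest that higher dimensions bring no further difficulty.

The number of junctions is the size of the optimization problem that any such planner has to solve. We ask how large this number must be for a given accuracy, and how the answer depends on the dimension.

Most earlier results concern the plane. Mitchell and Papadimitriou (1991) bound the number of legs of a shortest path among isotropic weighted regions. Reif and Sun (2004) observe that optimal paths in planar flows can have exponentially many legs, and prove the three-dimensional problem PSPACE-hard. The closest work is that of Cheng et al. (2008) on planar anisotropic regions, which include flows. They show that a shortest path need not be polygonal, and that $O(1/\varepsilon)$ legs give a $(1+\varepsilon)$-approximation for a fixed subdivision and bounded anisotropy.

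In higher dimensions, Aleksandrov et al. (2013) approximate shortest paths in isotropic weighted domains in $\mathbb R^3$. Burago and Ivanov (2013) show that geodesics of polyhedral Finsler spaces are polygonal. They require adjacent norms to agree on common faces, which fails for flows. Morozov et al. (2025) note that shortest walks in graphs of convex sets can be infinite. Caponigro et al. (2018) obtain convergence rates for regularized chattering controls, given the rate at which the switching times accumulate. We know of no earlier determination of the number of legs for flows in any dimension $d\ge3$.

This paper makes two contributions.

1. *Upper bound.* For every partition, $O(\varepsilon^{-1/2})$ legs suffice when $d=3$, and $O(\varepsilon^{-(d-3)/2}\log(1/\varepsilon))$ legs suffice when $d\ge4$. The bounds are uniform in the flow and the endpoints.
2. *Sharpness.* These exponents are attained in every dimension $d\ge3$. There is also a single weak incompressible flow that needs $\Omega(\varepsilon^{-\lfloor(d-1)/2\rfloor/2})$ legs for all small $\varepsilon$. In that flow, every planner with a bounded number of junctions misses the optimal value.

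Section 2 fixes the model. Section 3 presents the upper bound and the constructions behind it, and Section 4 gives the examples. After a short conclusion, the Appendix contains the proofs.

## 2 Problem Statement

Let $\Omega\subset\mathbb R^d$ be a convex polytope, divided into finitely many closed convex polytopes $R_\alpha$ with disjoint nonempty interiors, called *cells*. In $R_\alpha$ the vehicle obeys $\dot x=u_\alpha+v$ with $|v|\le1$. We assume $|u_\alpha|\le\kappa$ for a fixed $\kappa\in(0,1)$. The least time needed for a displacement $\xi$ in this cell is
$$g_\alpha(\xi)=\frac{\sqrt{(u_\alpha\cdot\xi)^2+(1-|u_\alpha|^2)|\xi|^2}-u_\alpha\cdot\xi}{1-|u_\alpha|^2}.\tag{1}$$

A *path* $\gamma$ is a finite chain of *legs*, which meet at *junctions*. Each leg is a segment labeled by a cell that contains it. A leg on a common boundary may use any one of the adjacent cells. The cost $J(\gamma)$ is the sum of (1) over the legs, and $|\gamma|$ is the Euclidean length. Let $T(p,q)$ be the infimum of $J$ over all paths from $p$ to $q$.

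We study the least number $N(\varepsilon)$ with the following property: for every flow with $|u_\alpha|\le\kappa$ and all $p,q\in\Omega$, some path from $p$ to $q$ with at most $N(\varepsilon)$ legs costs at most $(1+\varepsilon)T(p,q)$.

Each $g=g_\alpha$ is convex and positively homogeneous. It is the sum of a linear form and a Euclidean norm uniformly equivalent to $|\cdot|$. Hence, with $\hat\xi=\xi/|\xi|$, there is $\Lambda=\Lambda(\kappa)$ such that
$$\frac{|\xi|}{\Lambda}\le g(\xi)\le\Lambda|\xi|,\qquad \frac{|\zeta|\,|\hat\zeta-\hat\xi|^2}{\Lambda}\le g(\zeta)-\nabla g(\xi)\cdot\zeta\le\Lambda|\zeta|\,|\hat\zeta-\hat\xi|^2.\tag{2}$$
Since $|\zeta-\xi|^2\ge|\zeta||\xi||\hat\zeta-\hat\xi|^2$, it follows that for $w>0$,
$$g(w\xi+\zeta)\le w\,g(\xi)+\nabla g(\xi)\cdot\zeta+\frac{\Lambda|\zeta|^2}{w|\xi|}.\tag{3}$$

Throughout, $\varepsilon$ is small and $L=\lceil\varepsilon^{-1/2}\rceil$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the cells and on $\kappa$ or $\Lambda$. For upper bounds it is enough to reach the factor $1+C\varepsilon$.

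We use three elementary facts.

- Any straight segment is a path with $O(1)$ legs and cost at most $\Lambda$ times its length.
- A curved leg inside one cell may be replaced by its chord at no extra cost, by Jensen's inequality.
- Call the cost of an arc minus the value of $T$ between its ends its *excess*. The excesses of nonoverlapping subarcs add up to at most the excess of the whole arc.

## 3 Our Method

**Theorem 3.1.** *For every partition and every $\kappa<1$,*
$$N(\varepsilon)\le C\varepsilon^{-1/2}\quad\text{if }d=3,\qquad N(\varepsilon)\le C\varepsilon^{-(d-3)/2}\log(1/\varepsilon)\quad\text{if }d\ge4.$$

The proof is an induction on the codimension of the face near which the path travels. Each step costs a factor $L$. A separate argument shows that the step from codimension two to three costs only a logarithm.

### 3.1 Cone models

Let $\Sigma$ be a finite simplicial fan in $\mathbb R^n$ whose support $|\Sigma|$ is convex and $n$-dimensional. A *cone model of rank $n$* is a space $|\Sigma|\times\mathbb R^k$, with points $(x,z)$. Its cells are the products of the maximal cones with $\mathbb R^k$, and each carries a convex homogeneous cost satisfying (2). The set $\{x=0\}$ is the *axis*. Dilations and translations along the axis preserve the cells.

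We say that rank $n$ *admits the bound* $f$ if $N(\varepsilon)\le Cf(\varepsilon)$ in every such model, with $C$ depending only on $\Sigma$, $k$ and $\Lambda$.

Write $x=\sum_e x_e e$, where $e$ runs over the unit generators of the rays of $\Sigma$, and $x_e>0$ exactly for the generators of the smallest cone containing $x$. Fix $e$, let $y$ be the projection of $x$ to $e^\perp$, and put $r=x_e$. The coordinates $(y,r,z)$ are linear on each cell containing $e$. They identify the union of these cells with the part $\{r\ge0\}$ of a cone model $Y_e$ of rank $n-1$, whose axis variables are $(r,z)$. Condition (2) survives this change of coordinates, with a different $\Lambda$.

### 3.2 Splitting a path

Let an arc $(x(s),z(s))$ be parameterized by length and avoid the axis. Its *relative length* is $\tau=\int ds/|x|$, the quasihyperbolic length of Gehring and Palka (1976). Given a weight $w(s)\ge0$, its *copy* is the curve
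$$\Big(w(s)x(s),\ \int^s w\,\dot z\Big),$$
defined up to translation along the axis. The copy runs through the same cells as the arc.

**Lemma 3.2.** *Let $\gamma$ avoid the axis and have $\tau(\gamma)\ge L$. There are weights $w_0,\dots,w_\nu$ with sum $1$ such that:*

- *each is supported on a subarc of relative length at most $4L$, and at most two are positive at any point;*
- *$|\dot w_j||x|\le\pi\sqrt{w_j}/L$;*
- *$w_0$ decreases from $1$ to $0$, $w_\nu$ increases from $0$ to $1$, and each other weight rises from $0$ and falls back to $0$.*

*The copies join into a path with the same ends as $\gamma$ and cost at most $J(\gamma)+C\varepsilon|\gamma|$.*

The idea comes from the IMS localization formula for Schrödinger operators (Cycon et al. 1987): first order errors cancel in the sum over the weights. The inner copies begin and end on the axis, so all but a few can be discarded if the others are dilated.

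A *block* of a path is a subarc $I$ that avoids the axis and has $\tau(I)\le4L$, together with a weight satisfying $L^{-2}\le w\le1$ and $|\dot w||x|\le\pi w$.

**Lemma 3.3.** *Every path $\gamma$ has a finite family of blocks, covering almost every point at most twice, with the following property. Suppose that the copy of each block can be replaced by a path with the same ends and at most $M$ legs, at a total extra cost $B$. Then $\gamma$ can be replaced by a path with $O(M)$ legs and cost at most $J(\gamma)+C\varepsilon|\gamma|+B$.*

**Proposition 3.4.** *Rank $1$ admits the bound $1$. If rank $n-1$ admits a bound $f(\varepsilon)=\varepsilon^{-a}\log^b(1/\varepsilon)$ with $a,b\ge0$, then rank $n$ admits the bound $\varepsilon^{-1/2}f(\varepsilon)$.*

### 3.3 Saving one factor in rank three

A leg is *radial* if it lies in $\mathbb R_+e\times\mathbb R^k$ for some $e$. The *complexity* of a path is its number of legs plus the total number of positive coordinates $x_e$ of its junctions.

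**Lemma 3.5.** *Suppose that a path in a cone model has more than $k+1$ junctions on the axis, or more than $2k+2$ radial legs. Then it can be deformed continuously into a path of smaller complexity. During the deformation the ends and labels are fixed, zero coordinates stay zero, and the cost does not increase.*

Now let the rank be three, so that each $Y_e$ has a planar fan with unit generators $e_1,\dots,e_m$. The sets $\{y\in\mathbb R_+e_i\}$ are its *walls*.

A *virtual leg* joins two points of $\mathbb R_+e\times\mathbb R^k$. Its cost is the infimum over all paths between them in $Y_e$, without the constraint $r\ge0$. This cost is a homogeneous function of the displacement. Lemmas 3.3 and 3.5 remain valid, with the same proofs, when virtual legs are allowed.

**Lemma 3.6.** *A virtual leg can be replaced by $O(L)$ ordinary legs, multiplying its cost by at most $1+C\varepsilon$.*

It remains to limit the winding of a path around a ray. An *excursion* at $e$ is the closure of a maximal subarc on which $r=x_e>0$. It is *complete* if $r=0$ at both ends. A *spiral* is a chain of legs in an excursion that avoids $\{y=0\}$, in which each leg crosses its cell from one wall to the other, always in the same sense. A junction in an excursion at $e$ is called

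- *central* if $x_e$ is positive and is its largest coordinate;
- *deep* if $|y|<\varepsilon r$;
- *clear* if neither it nor any of the next $m$ junctions of the excursion is deep.

**Lemma 3.7.** *There is $\eta=\eta(\varepsilon)\in(0,1)$ with the following property. Let $E$ be a complete excursion with $\tau(E)\le4L$ and excess at most $\eta|E|$. Then each spiral of $E$ has at most $C\tau(E)\log(1/\varepsilon)$ clear central junctions.*

The reason is that a spiral visits every cell around the ray. A long, tight, nearly optimal spiral therefore determines the direction of travel in all these cells. Either before or after the spiral, the path is then unable to leave them.

**Proposition 3.8.** *Rank $3$ admits the bound $\varepsilon^{-1/2}\log(1/\varepsilon)$.*

## 4 Sharpness

Both examples use $\Omega=[-2,2]^d$, $p=0$ and $q=(0,\dots,0,1)$. The last coordinate is $z$, and the others are called horizontal. Fix any $\kappa\in(0,1)$ and put $\kappa'=\kappa/\sqrt d$. Each cell is either *working*, with flow $\kappa'(U,0)$, or *adverse*, with flow $\kappa'(U,-1)$. The horizontal vector $U$ depends on the cell.

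The *loss* of a path is its cost minus its gain in $z$. Writing $v=(v_h,v_z)$, we have
$$\text{loss}=\int\big(1-v_z+\kappa'\mathbf 1_{\rm adverse}\big)\,dt\ \ge\int\big(\tfrac12|v_h|^2+\kappa'\mathbf 1_{\rm adverse}\big)\,dt.\tag{4}$$
Thus $T(p,q)\ge1$. The vehicle *drifts* when $v=(0,1)$, and drifting in a working cell loses nothing.

### 4.1 Nested vortices

Let $\ell=\lfloor(d-1)/2\rfloor$. Group the horizontal coordinates as $x^1,\dots,x^\ell\in\mathbb R^2$, leaving one unused if $d$ is even. Put
$$r_j=|x^j_1|+|x^j_2|,\qquad s_j=\min(|x^j_1|,|x^j_2|).$$
Let $U$ have the component $(-\operatorname{sgn}x^j_2,\ \operatorname{sgn}x^j_1)$ in the $j$-th plane. The working region is $\{r_{j+1}\le s_j\text{ for all }j<\ell\}$.

This flow is constant on the cells of a hyperplane arrangement. It is incompressible, since its $j$-th component has stream function $\kappa' r_j$ and its last component is independent of $z$. The working region pinches each vortex whenever the preceding one crosses a coordinate axis.

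**Theorem 4.1.** *For $d\ge3$ this flow has $T(p,q)=1$, and every path of cost at most $1+\varepsilon$ has at least $c\,\varepsilon^{-\lfloor(d-1)/2\rfloor/2}$ legs. In particular, no path attains $T(p,q)$.*

This matches the exponent of Theorem 3.1 for $d=3,4,5$.

### 4.2 A chain of shuttles

Let $d\ge4$ and $\ell=d-3$, with horizontal coordinates $x\in\mathbb R^2$ and $y_1,\dots,y_\ell$. Choose unit vectors $e_1,\dots,e_\ell\in\mathbb R^2$ and narrow closed sectors $S_j$ around them that meet only at $0$. The ray through $e_j$ divides $S_j$ into closed halves $S_j^+$ and $S_j^-$.

For a small $\delta>0$, the working regions are given by the table below. Unlisted components of $U$ vanish, and everything involving $y_0$ is omitted.

| Region | Horizontal field $U$ |
|---|---|
| $F_j=\{x\in S_j^+,\ y_j\ge0,\ y_{j-1}\ge0\}$ | $\dot x=e_j,\quad \dot y_j=-1+\delta\mathbf 1_{j<\ell},\quad \dot y_{j-1}=-\delta$ |
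| $G_j=\{x\in S_j^-,\ y_{j-1}\le0\}$ | $\dot x=-e_j,\quad \dot y_j=1$ |

The rest of $\Omega$ is adverse, with $U=0$. The partition is the arrangement of the hyperplanes bounding these regions, and it does not depend on $\delta$.

Level $j$ shuttles out through $F_j$ and back through $G_j$. It slowly consumes $y_{j-1}$, which level $j-1$ must replace, and it can return only when $y_{j-1}$ is used up. So each level has to shuttle about $1/\delta$ times during one trip of the next.

**Theorem 4.2.** *Let $\delta=K\sqrt\varepsilon$, with $K$ a sufficiently large constant. Then $T(p,q)=1$, and every path of cost at most $1+\varepsilon$ has at least $(8\delta)^{-(d-3)}$ legs. Hence $N(\varepsilon)\ge c\,\varepsilon^{-(d-3)/2}$ for this partition.*

**Remark 4.1.** All three theorems hold for the energy $\int(|v|^2+C_0)\,dt$ with a fixed $C_0>0$, after normalizing the optimal value in the examples.

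The cost of a leg is then $C^1$ (Zhai et al. 2019, Proposition 3.1 and its proof). On the two sides of a circular cone it equals $2\sqrt{|u|^2+C_0}\,|\xi|-2u\cdot\xi$ and $(1+C_0)g(\xi)$. Both have Hessians comparable to that of $|\xi|$, so (2) holds.

For the lower bounds put $v_0=\min(\sqrt{C_0},1)$ and $\lambda=v_0+C_0/v_0$. Then $|v|^2+C_0-\lambda v_z\ge|v-(0,v_0)|^2$ for $|v|\le1$, with equality at $v=(0,v_0)$. This replaces (4), with drifting meaning $v=(0,v_0)$ and with optimal value $\lambda$.

## 5 Conclusion

From dimension three on, the number of junctions must depend on the required accuracy. Its worst case exponent in $1/\varepsilon$ is exactly $\frac12\max(1,d-3)$, even for arbitrarily weak flows.

Two finer questions are not settled here. We do not know whether the logarithm in Theorem 3.1 is needed. For $d\ge6$ our matching lower bound lets the flow depend on $\varepsilon$, and the worst exponent for a single flow lies between those of Theorems 4.1 and 3.1.

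## Appendix

### Proof of Lemma 3.2

Choose $L'\in[L,2L]$ so that $\nu=\tau(\gamma)/L'$ is an integer. Let $\tau(s)$ be the relative length up to $s$. Put
$$w_j(s)=\cos^2\Big(\frac\pi2\Big(\frac{\tau(s)}{L'}-j\Big)\Big)\quad\text{where }\Big|\frac{\tau(s)}{L'}-j\Big|\le1,$$
and $w_j=0$ elsewhere. These weights have the listed properties.

Every copy but the last ends on the axis, and every copy but the first starts there. Their $z$-displacements add up to that of $\gamma$. So, after translation, they form a path with the right ends.

The $j$-th copy has velocity $w_j\dot\gamma+\dot w_j(x,0)$. Apply (3) and sum over $j$. The linear terms cancel because $\sum\dot w_j=0$, and the quadratic terms add up to at most $2\pi^2\Lambda/L^2$. ∎

### Proof of Lemma 3.3

A leg either lies in the axis or meets it at most in an endpoint. Set aside the legs in the axis and a short segment next to every other contact with it. Finitely many arcs remain. An arc with $\tau<L$ is a block with $w=1$.

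Split every other arc by Lemma 3.2, and take the sets $\{w_j\ge L^{-2}\}$ as blocks. Outside these sets the copies have speed $O(L^{-2})$. Replacing those end portions by straight segments therefore costs $O(\varepsilon|\gamma|)$ in total.

Now make the assumed replacements. The resulting path can be cut at points of the axis into sections with $M+O(1)$ legs each. All sections but the first and last go from the axis to the axis. Each of these has a vector ($z$-displacement, cost) in $\mathbb R^{k+1}$. By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most $k+1$ of them. Keep only those sections, dilated by the coefficients, between the first section and the last. ∎

### Proof of Proposition 3.4

In rank one, merge consecutive legs with the same label. All junctions then lie in the hyperplane $x=0$. The inner legs can be reordered and merged, which leaves at most four legs.

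In rank $n$, start from a path of cost at most $(1+\varepsilon)T$. Cut each block into $O(L)$ pieces of relative length at most a small constant $\theta$. On a piece, $w$ and $|x|$ vary by bounded factors, so its copy has length at most $C\theta w|x|$. At the start of the copy some coordinate $x_e$ is at least $cw|x|$.

For small $\theta$, the copy stays in $\{r>0\}\subset Y_e$, and so does every path in $Y_e$ with the same start and at most twice the cost. Replace the copy by a $(1+\varepsilon)$-optimal path in $Y_e$ with $O(f(\varepsilon))$ legs, and apply Lemma 3.3. ∎

### Proof of Lemma 3.5

Suppose first that more than $k+1$ junctions lie on the axis. They bound at least $k+1$ subarcs, which we dilate by independent factors. Keeping the ends of the path fixed imposes only $k$ linear equations on these factors.

Otherwise write the path as $\Gamma_0v_1\Gamma_1\cdots v_\nu\Gamma_\nu$, where $v_1,\dots,v_\nu$ are the radial legs and $\nu>2k+2$. Some $\Gamma_i$ may be single points. Let $|x|$ go from $a_i$ to $b_i$ along $v_i$. Dilate $\Gamma_i$ by $\lambda_i$, with $\lambda_0=\lambda_\nu=1$, and multiply the displacement of $v_i$ by $\mu_i$. After translation along the axis, the parts fit together if
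$$\lambda_{i-1}a_i+\mu_i(b_i-a_i)=\lambda_ib_i\qquad(1\le i\le\nu),$$
and $k$ further equations fix the ends. Discard the factors of the at most $k+1$ inner parts $\Gamma_i$ that are single points on the axis. At least $2\nu-k-2>\nu+k$ unknowns remain.

In both cases the solution with all factors equal to $1$ lies on a line of solutions, along which the path changes. The cost is affine on this line while the factors are nonnegative. Move in a direction in which it does not increase. Some factor must decrease, since otherwise some leg would grow and none would shrink. When a factor first reaches zero, a leg or a positive coordinate vanishes. ∎

### Proof of Lemma 3.6

Let the virtual leg go from $P$ to $P+\xi$. Take a path in $Y_e$ between these points whose cost is within a factor $1+\varepsilon$ of the infimum. After merging legs, its junctions lie on walls.

We first replace it, at no extra cost, by a path with $O(1)$ legs and displacement $\xi$ whose $y$-projection is closed. Add up the displacements of the legs that have the same label, initial wall and final wall. If a cell is crossed in both senses, suitable fractions of its two crossing vectors add up to a vector parallel to a wall and exhaust one of the two. We obtain $O(1)$ labeled vectors. Each cell has at most one crossing vector, the remaining vectors are parallel to walls, and the total coefficient of every $e_i$ is zero.

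Suppose the crossing vectors form a directed cycle around the axis. Traverse them in order, inserting at each wall the vectors parallel to it, the outward ones first. If they form no cycle, the usual decomposition of an acyclic flow (Ahuja et al. 1993) splits the vectors into $O(1)$ chains from the axis to the axis, which we concatenate. In both cases the path surrounds or meets the axis, so $|y|\le C|\xi|$ along it.

Repeat this path periodically at constant speed, as $\Gamma(t)=t\xi+\Gamma_0(t)$ with $\Gamma_0$ of period $1$. After translation along the axis, $|\Gamma_0|\le C|\xi|$ and $r(\Gamma_0)\ge0$. Put $w(t)=\sin^2(\pi t/L)$ and consider the curve
$$P+\frac2L\Big(w(t)\Gamma_0(t)+\xi\int_0^tw\Big),\qquad0\le t\le L.$$
It joins $P$ to $P+\xi$, has $O(L)$ curved legs, and stays in $\{r\ge0\}$. Its velocity is $\frac2L(w\dot\Gamma+\dot w\Gamma_0)$. Apply (3) and use $\sum_{j=0}^{L-1}w(t+j)=L/2$. The main terms integrate to the cost of one period, the linear terms to zero, and the quadratic terms to $O(|\xi|/L^2)$. ∎

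### A comparison path

Lemma 3.7 needs one more construction. Suppose the fan of $Y_e$ covers the plane. Number its generators cyclically, let cell $i$ lie between walls $i$ and $i+1$, and write $y=\sum y_ie_i$ as in Section 3.1.

A *load* from $p$ to $q$ is a family of vectors $\xi=(\xi_1,\dots,\xi_m)$ with sum $q-p$ whose $y$-parts, written as $B_ie_{i+1}-A_ie_i$, satisfy
$$B_{i-1}-A_i=y_i(q)-y_i(p).\tag{5}$$
An arc gives a load by summing its displacements cell by cell, and the arc costs at least $J(\xi)=\sum g_i(\xi_i)$.

A load is *positive* if all $A_i,B_i>0$. For a positive load put $h_i=\min(A_i,B_i)$ and
$$a=\sum_i\frac{y_i(p)}{A_i},\qquad b=\sum_i\frac{y_i(q)}{A_i},\qquad H=\min_i\frac{h_i^2}{|\xi_i|},\qquad W=\sum_i\big(A_i+|r(\xi_i)|\big).$$

**Lemma A.1.** *There are $c,C$ such that the following holds. If a positive load has $a>0$, $a+b\le c$, $r(p)>CaW$ and $r(q)>CbW$, then in the rank three model*
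$$T(p,q)\le J(\xi)+Ca(a+b)H.$$

*Proof.* We split the load at a point of the axis of $Y_e$, and then realize both parts exactly.

By (5), $B_{i-1}=A_i(1+O(a+b))$. Let cell $i_0$ attain $H$, and choose $j\in\{i_0,i_0+1\}$ with $A_j\le Ch_{i_0}$. Put $t_j=t=a/(2(a+b))$. Define $t_{j+1},\dots,t_{j+m-1}$ successively by
$$t_{i-1}B_{i-1}-t_iA_i=-y_i(p).$$
Then $t_i=t+O(a)$, which is close to $t$ in ratio because $a/t=2(a+b)$ is small. The remaining equation fails by
$$\omega=-y_j(p)-t_{j-1}B_{j-1}+t_jA_j=O(aA_j).$$

Let $\xi_i^-=t_i\xi_i$, with $\omega e_j$ added when $i=i_0$, and let $\xi^+=\xi-\xi^-$. These are positive loads from $p$ to a point $o$ with $y(o)=0$, and from $o$ to $q$. By (3),
$$J(\xi^-)+J(\xi^+)\le J(\xi)+\frac{C\omega^2}{t|\xi_{i_0}|}\le J(\xi)+Ca(a+b)H.$$
Since $t\le1/2$, we also have $r(o)=(1-t)r(p)+t\,r(q)+O(aW)>0$.

Start at $p$ and move in the direction $\xi_i^-$ whenever in cell $i$. Let $\varphi_i$ be the unused fraction of $\xi_i^-$. At the current point $P$,
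$$\varphi_{i-1}B_{i-1}^--\varphi_iA_i^-=-y_i(P).$$
Thus $\varphi_iA_i^-\ge y_i(P)$, so enough always remains to reach the next wall. The motion therefore makes infinitely many turns and has finite length. Successive turns are homothetic with ratio $\prod B_i^-/A_i^-$, which must be less than $1$. In the limit $\varphi_{i-1}B_{i-1}^-=\varphi_iA_i^-$ for all $i$, and this forces every $\varphi_i$ to vanish.

So the motion converges to $o$ at cost $J(\xi^-)$, and it lies in the convex hull of $o$ and its first turn. That turn uses a fraction $O(a/t)$ of each $\xi_i^-$, so $r$ varies along it by $O(aW)$. Hence $r>0$ throughout.

Realize $\xi^+$ in the same way, backward from $q$. Here $r$ varies by $O(bW)$ on the turn ending at $q$. If $y(q)=0$, first add an arbitrarily small positive multiple of $e_1$ to $q$ and to $\xi_1^+$. Truncating both motions near $o$ gives finite paths in $\{r>0\}$ whose costs approach $J(\xi^-)+J(\xi^+)$. ∎

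### Proof of Lemma 3.7

If $E$ has a central junction, then $\tau(E)\ge c$. If the fan of $Y_e$ does not cover the plane, a spiral has $O(1)$ legs and there is nothing to prove. So assume that it covers the plane, and number the walls in the sense of the spiral.

*Step 1: reduction to one class of junctions.* Let $R$ be a power of $2$. A *stage* is a maximal subarc $S$ of $E$ whose interior lies in
$$\{R/2<r<4R,\ |y|<8R\}$$
and which contains a central junction with $R\le r<2R$. Central junctions have $|y|\le2r$. So each lies in such a stage, and $|S|\ge cR$. Moreover $\tau(S)\ge c|S|/R$, and each point of $E$ lies in $O(1)$ stages.

Consider the clear central junctions of the spiral in $S$ with $R\le r<2R$. They satisfy $\varepsilon R\le|y|\le4R$. Sort them into $O(\log(1/\varepsilon))$ classes by their wall and the dyadic size of $|y|$. It suffices to show that each class has fewer than $M=\lceil K|S|/R\rceil$ members, for a large constant $K$. Note that $M\ge cK$. The constants below do not depend on $K$.

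Suppose a class has $M$ members, of which the first is $p$ and the last is $p'$. The load $\xi^0$ of the arc $[p,p']$ is positive and has $a,b\le C/M$. Since the members are clear, $h_i^0\ge cM\varepsilon R$. Its quantities $W_0$ and $H_0$ therefore satisfy
$$W_0/M\le CR/K,\qquad H_0/M^2\ge c\varepsilon^2R^2/|S|.$$
From $\tau(E)\le4L$ we get $|S|\le|E|\le CLe^{4L}R$. So we can fix $\eta(\varepsilon)$ such that the excess of $E$ is at most $H_0/M^2$.

*Step 2: a self-improving estimate.* For $q\in E$ at or after $p'$, let $\xi$ be the load of $[p,q]$. Put
$$D=J([p,q])-J(\xi),\qquad\delta=\sqrt{D/H_0}+1/M,\qquad\mu_i=|\xi_i|/|\xi_i^0|,\qquad\mu=\mu_1.$$
These depend continuously on $q$. At $q=p'$, Lemma A.1 gives $\delta\le C/M$.

Assume that $\delta$ is below a small constant. We have $g_i(\xi_i)\ge g_i(\xi_i^0)-D$ and $D\le C\delta^2|\xi_i^0|$, so $\mu_i\ge c$. The cost of $[p,q]$ in cell $i$ is at least
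$$g_i(\xi_i^0)+g_i(\xi_i-\xi_i^0)\ge g_i(\xi_i)+\big[g_i(\xi_i^0)-\nabla g_i(\xi_i)\cdot\xi_i^0\big].$$
By (2), $D\ge c|\xi_i^0||\hat\xi_i-\hat\xi_i^0|^2$. The definition of $H_0$ then gives
$$\xi_i=\mu_i\big(\xi_i^0+O(\delta h_i^0)\big).$$

Since $B_{i-1}^0=A_i^0(1+O(1/M))$, it follows that
$$A_i=\mu_iA_i^0(1+O(\delta)),\qquad B_{i-1}=\mu_{i-1}A_i^0(1+O(\delta)).$$
By (5), $B_{i-1}-A_i\ge-CA_i^0/M$, so $\mu_{i-1}\ge(1-C\delta)\mu_i$. Going around the cycle, we find $\mu_i=\mu(1+O(\delta))$ for all $i$. Then (5) gives $y_i(q)\le C\mu\delta A_i^0$. With $\Delta=r(p')-r(p)$, we obtain
$$|y(q)|\le C\mu\delta W_0,\qquad r(q)-r(p)=\mu\big(\Delta+O(\delta W_0)\big).\tag{6}$$

The load $\xi$ is thus positive, with $a\le C/(\mu M)$, $a+b\le C\delta$, $H\le C\mu H_0$ and $W\le C\mu W_0$. In particular $aW\le CR/K$. If also $r(q)>C\mu\delta W_0$, then Lemma A.1 applies and yields
$$D\le H_0/M^2+C\delta H_0/M.$$
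This implies $\delta\le C_1/M$ for a constant $C_1$, which we take large enough to cover $q=p'$ as well.

Consequently there is a constant $C_2$ such that $\delta\le2C_1/M$ and
$$r(q)>C_2\,\mu W_0/M\tag{7}$$
together imply $\delta\le C_1/M$. By continuity, $\delta\le C_1/M$ persists as $q$ advances, for as long as (7) holds.

*Step 3: the path cannot leave.* While $q\in S$ and these estimates hold, $\mu W_0\le C\sum|\xi_i|\le C|S|$, so $\mu W_0/M\le CR/K$. Hence (7) holds up to the end of $S$. There (6) gives $|y(q)|\le CR/K$, so the stage ends with $r(q)=R/2$ or $r(q)=4R$. Using (6) again, $\mu|\Delta|\ge R/4$, and therefore
$$|\Delta|\ge cK\,W_0/M.$$

If $\Delta>0$ and $K$ is large, (6) now implies (7) whenever $\delta\le C_1/M$. So (7) holds up to the end of $E$, where $r=0$. This is a contradiction.

If $\Delta<0$, reverse the path and the numbering of the walls, and use the costs $g_i(-\xi)$. This changes the sign of $\Delta$ and changes $W_0$ by a bounded factor, so Step 2 gives the same contradiction at the start of $E$. ∎

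### Proof of Proposition 3.8

*Choice of the path.* Among the paths of cost at most $(1+\varepsilon\eta)T$, choose $\gamma$ of least complexity. Consecutive legs then have different labels.

Each excursion, viewed in $Y_e$, has $O(1)$ junctions with $y=0$ and $O(1)$ legs contained in walls. Otherwise we could apply Lemma 3.5 in $Y_e$, stopping early if a junction reaches $r=0$, and lower the complexity. Hence each excursion consists of $O(1)$ spirals and $O(1)$ further legs.

Call a complete excursion $E$ *bad* if its excess exceeds $\eta|E|$. The bad excursions have total length $O(\varepsilon T)$.

Let $I$ be a block from Lemma 3.3. The excursions that contain an end of $I$ cover an initial and a final subarc of $I$, each lying in a single excursion. Let $I'$ be the rest of $I$. Every junction in $I'$ is central in a complete excursion contained in $I$.

*The ends of the block.* The copies of the initial and final subarcs consist of $O(1)$ spirals and $O(1)$ further legs. In $Y_e$, each leg of a spiral has relative length $\int ds/|y|\ge c$. So either the spiral has $O(L)$ legs, or Lemma 3.2 applies to it in $Y_e$.

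In the second case its first and last copies have $O(L)$ legs. Along the first copy the $r$-coordinate is
$$r(0)+\int_0^sw_0\dot r=w_0(s)r(s)-\int_0^s\dot w_0\,r\ \ge0,$$
and the last copy stays in $\{r\ge0\}$ by symmetry. Replace everything between these two copies by one virtual leg. The extra cost is $O(\varepsilon|I|)$.

*The middle of the block.* Cut $I'$ into $O(L)$ pieces of small constant relative length, the last possibly shorter. If a piece contains a central junction of a bad excursion, then it lies in that excursion, and we replace its copy by a straight segment. Over all blocks this costs $O(\varepsilon T)$.

In any other piece, all deep junctions belong to one excursion. Replace the part of the copy between the first and last of them by a segment to $\{y=0\}$, a virtual leg, and a segment back. This costs at most $C\varepsilon|x|$ extra. Every piece but the last has length at least $c|x|$. For the last one, $|x|\le C|I|$, because its deep junctions lie in a complete excursion inside $I$. So these replacements cost $O(\varepsilon|I|)$.

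Consider a junction of $I'$ that survives these replacements. It is central in a complete excursion that is not bad. If it is not clear, it lies at most $m$ steps before a replaced part or before the end of $I'$. There are $O(L)$ such junctions. By Lemma 3.7, the number of clear ones is at most
$$C\log(1/\varepsilon)\sum_{E\subset I}\tau(E)\le CL\log(1/\varepsilon).$$
This bound includes the $O(1)$ junctions of each such excursion that lie on no spiral, since $\tau(E)\ge c$.

*Removing the virtual legs.* Lemma 3.3 now gives a path of cost at most $(1+C\varepsilon)T$ with $O(L\log(1/\varepsilon))$ legs, some of them virtual. Virtual legs are radial, so repeated use of Lemma 3.5 leaves $O(1)$ of them without adding legs. Replace these by Lemma 3.6. ∎

### Proof of Theorem 3.1

Let $f$ be the claimed bound. By Propositions 3.4 and 3.8, rank $d-1$ admits $f$. Refine the partition to a triangulation, which does not change $T=T(p,q)$.

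Let $\rho(P)$ be the smaller of $T$ and the distance from $P$ to the nearest vertex. Two barycentric coordinates of $P$ are at least $c\rho(P)$. Hence, within distance $c\rho(P)$ of $P$, the triangulation agrees with the cone model of rank $d-1$ around one of its edges.

Take a path of cost at most $(1+\varepsilon)T$ and cut it successively into pieces. The piece starting at $P$ has length $\theta\max(\rho(P),\varepsilon T)$, where $\theta$ is a small constant, except that the last piece may be shorter. By near optimality, a subarc whose ends are within $\rho\ge\varepsilon T$ of the same vertex has length $O(\rho)$. The whole path has length $O(T)$.

It follows that $O(1)$ pieces start with $\rho(P)<\varepsilon T$. Replace these by straight segments. For each $j\ge0$, there are $O(1)$ other pieces that start with $2^{-j-1}T<\rho(P)\le2^{-j}T$, and there are none unless $2^{-j}\ge\varepsilon$. Replace each of them in its cone model, with tolerance $\varepsilon2^{j/2}\le\sqrt\varepsilon$. For small $\theta$, the replacement stays where the model agrees with the triangulation.

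The extra cost is $O\big(\sum_j\varepsilon2^{-j/2}T\big)=O(\varepsilon T)$. The number of legs is $O\big(\sum_jf(\varepsilon2^{j/2})\big)=O(f(\varepsilon))$. ∎

### Notation for the lower bounds

Consider a path from $p$ to $q$ of cost at most $1+\varepsilon$. Multiply time by $\kappa'$, so that the horizontal velocity is $U+v_h/\kappa'$ and the duration $t_f$ lies in $[\kappa',2\kappa']$. For a large constant $C$, put
$$\psi=C\big(|v_h|+\mathbf 1_{\rm adverse}\big),\qquad\Psi(I)=\int_I\psi\,dt,\qquad\Psi_*=\Psi([0,t_f]).$$
By (4) and the Cauchy–Schwarz inequality, $\Psi_*=O(\sqrt\varepsilon)$. With $\delta=K\sqrt\varepsilon$, the ratio $\Psi_*/\delta$ is as small as we wish for large $K$.

### Proof of Theorem 4.1

Drifting preserves every $r_j$. For a small $\rho$, move from $p$ to a point with $r_j=\rho^j$, drift up to height $1$, and move to $q$. The fraction of time spent in adverse cells is $O(\rho)$, so the loss is $O(\rho)$. Hence $T(p,q)=1$.

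Along a path of cost at most $1+\varepsilon$ we have $|\dot r_j|\le\psi$. Call a time $t\le t_f/2$ *calm* if $\Psi(I)\le\delta|I|$ for every time interval $I$ containing $t$. By the Hardy–Littlewood maximal inequality, the remaining times in $[0,t_f/2]$ have measure $O(\Psi_*/\delta)$. For large $K$, the calm times therefore have measure at least $t_f/4$.

Let $t$ be calm, and suppose $r_j(t)\le\rho$ with $0<\rho\le\delta$. Then $\Psi([t,t+3\rho])\le3\delta\rho$. While the labels of the legs stay over one quadrant of the $x^j$-plane, one of $|x^j_1|,|x^j_2|$ decreases at rate at least $1-\psi$. So the quadrant changes at a junction at some time $t_1\in[t,t+2\rho]$, and $s_j(t_1)=0$.

The adverse time in $[t,t+3\rho]$ is at most $3\delta\rho$, so some $t_2\in[t_1,t_1+4\delta\rho]$ lies on a working leg. If $j<\ell$, then $r_{j+1}(t_2)\le s_j(t_2)\le C\delta\rho$, and hence $r_{j+1}(t)\le C\delta\rho$.

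Starting from $r_1\le\Psi_*\le\delta$, we get $r_\ell(t)\le C\delta^\ell$. Every calm time is thus followed by a junction within time $C\delta^\ell$. So there are at least $c\delta^{-\ell}$ junctions. ∎

### Proof of Theorem 4.2

*The optimal value.* We show by induction on $j<\ell$ that, from a state with $x=0$ and $y_1=\dots=y_j=0$, the coordinate $y_j$ can be raised to any value with arbitrarily small loss, restoring all other horizontal coordinates.

A *cycle* at level $j$ starts with $x=0$, $y_j=h>0$ and $y_i=0$ for $i<j$. First raise $y_{j-1}$ to $\delta h$, if $j>1$. Then drift for time $h$ in $F_j$ and for time $h$ in $G_j$. The only horizontal effect is to multiply $y_j$ by $1+\delta$ if $j<\ell$, and there is none if $j=\ell$.

To raise $y_j$ to a given value, steer it to $(1+\delta)^{-\nu}$ times that value, with $\nu$ large, and run $\nu$ cycles. This completes the induction.

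A cycle at level $\ell$ is horizontally closed, and its loss can be made arbitrarily small relative to its gain in $z$. The flow is invariant under dilations and vertical translations. Stacking many small dilates of this cycle gives $T(p,q)=1$.

*Balance laws.* Choose Lipschitz functions $\sigma_j(x)\ge0$ that equal $x\cdot e_j$ on $S_j$ and vanish on the other sectors. Put $a_j=y_j+\sigma_j$. Along a path of cost at most $1+\varepsilon$, with indicators referring to the label of the current leg,
$$|\dot\sigma_j-\mathbf 1_{F_j}+\mathbf 1_{G_j}|\le\psi,\qquad|\dot a_j-\delta\mathbf 1_{F_j}+\delta\mathbf 1_{F_{j+1}}|\le\psi\quad(j<\ell),\qquad|\dot a_\ell|\le\psi.\tag{8}$$
Moreover, $a_j\ge\sigma_j$ on $F_j$, $a_j\ge0$ on $F_{j+1}$, and $a_j\le0$ on $G_{j+1}$.

Let $f_j(I)$ be the time spent on $F_j$-legs during $I$. A *$j$-run* is the time interval between two successive $G_j$-legs. It is *good* if $f_j(I)>0$ and $\Psi(I)\le8^{-j}\delta f_j(I)$.

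*Claim.* Suppose that an interval $I$ and a number $f>0$ satisfy
$$f_j(I)\ge f/2,\qquad\Psi(I)\le8^{-j-1}\delta f,\qquad a_j\le\delta f+\Psi(I)\ \text{ on }I.$$
Then $I$ contains at least $1/(8\delta)$ good $j$-runs.

To see this, remove the $G_j$-legs from $I$. By the first inequality in (8), and since $\sigma_j\le a_j$ on $F_j$, each remaining interval has $f_j\le\delta f+2\Psi(I)\le2\delta f$. The first and last intervals contribute at most $4\delta f\le f/8$ to $f_j(I)$. The runs that are not good contribute at most $8^j\Psi(I)/\delta\le f/8$. So the good runs contribute at least $f/4$, which proves the claim.

*The top level.* All $\sigma_j$ and $a_j$ vanish at $p$ and $q$. By (8), the total times in $F_j$ and $G_j$ differ by at most $\Psi_*$, and those in $F_j$ and $F_{j+1}$ differ by at most $\Psi_*/\delta$. The adverse time is at most $\Psi_*$. Hence $f=f_\ell([0,t_f])\ge t_f/(4\ell)$ for large $K$. Since $a_\ell\le\Psi_*$, the claim applies for large $K$ and gives $1/(8\delta)$ good $\ell$-runs.

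*The lower levels.* Let $I$ be a good $(j+1)$-run and put $f=f_{j+1}(I)$. We have $a_j\le0$ at both ends of $I$, and $a_j\ge0$ at the last moment spent in $F_{j+1}$. Integrating (8) up to that moment gives
$$f_j(I)\ge f-\Psi(I)/\delta\ge f/2.$$
Integrating backward from the end of $I$ gives $a_j\le\delta f+\Psi(I)$ on $I$. By the claim, $I$ contains $1/(8\delta)$ good $j$-runs.

There are therefore at least $(8\delta)^{-\ell}$ good $1$-runs, and each contains its own $F_1$-leg. ∎

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) Network Flows. Prentice Hall

Aleksandrov L, Djidjev H, Maheshwari A, Sack JR (2013) An approximation algorithm for computing shortest paths in weighted 3-d domains. Discrete & Computational Geometry 50. arXiv:1102.3165

Burago D, Ivanov S (2013) Polyhedral Finsler spaces with locally unique geodesics. Advances in Mathematics 247. arXiv:1210.5286

Caponigro M, Ghezzi R, Piccoli B, Trélat E (2018) Regularization of chattering phenomena via bounded variation controls. IEEE Transactions on Automatic Control 63. arXiv:1303.5796

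Cheng SW, Na HS, Vigneron A, Wang Y (2008) Approximate shortest paths in anisotropic regions. SIAM Journal on Computing 38(3):802–824

Cycon HL, Froese RG, Kirsch W, Simon B (1987) Schrödinger Operators. Springer

Gehring FW, Palka BP (1976) Quasiconformally homogeneous domains. Journal d'Analyse Mathématique 30:172–199

Mitchell JSB, Papadimitriou CH (1991) The weighted region problem: finding shortest paths through a weighted planar subdivision. Journal of the ACM 38(1):18–73

Morozov S, et al (2025) Mixed discrete and continuous planning using shortest walks in graphs of convex sets. arXiv:2507.10878

Reif JH, Sun Z (2004) Movement planning in the presence of flows. Algorithmica 39(2):127–153

Zhai H, Hou M, Zhang F, Zhou H (2019) Method of evolving junction on optimal path planning in flows fields. arXiv:1904.11554
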